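# The Exact Minimax Value of Concept Annotations in Linear Bottleneck Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much prediction error can concept annotations save if they are used as well as possible? For a linear Gaussian model with $d$ inputs and $k$ concepts, Koh et al. (2020) bounded the ratio of the excess errors of two least squares procedures as the sample size $n$ tends to infinity. We compute the ratio of the minimax excess errors with and without concepts, exactly, for every $n\ge d+2$. The result holds under their sampling scheme, with arbitrary concept maps and covariances, and with label weights in any compact convex set with nonempty interior. An independent bottleneck with a constrained second stage attains the optimum. When both stages share one sample, we show that plain least squares attains the same value if and only if $(n-d)(n-d-1)\ge d(d-k)$, and is then minimax. For orthonormal concepts, an independent bottleneck is minimax at every sample size. We find its sharp advantage both as $n\to\infty$ and when $n$ is proportional to $d$ with $k=o(d)$.

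## 1. Introduction

Consider a hospital deciding whether to pay for concept annotations on its training images. The concepts will be unavailable at test time, so any gain in accuracy has to come from better estimation. To price that gain, the hospital needs to compare the best learner that sees concepts with the best learner that does not, at the sample size it can afford.

Koh et al. (2020, Proposition 1) studied a related comparison for a linear Gaussian chain $x\to c\to y$ with orthonormal concepts. They fit the two links by least squares on separate samples and compared the composition with direct least squares. As $n\to\infty$, the ratio of excess errors is at most

$$
\frac{\sigma_C^2+\frac kd\,\sigma_Y^2}{\sigma_C^2+\sigma_Y^2},\tag{1}
$$

where $\sigma_C^2$ and $\sigma_Y^2$ measure the noise in the concepts and in the label.

**Contributions.** This bound leaves three questions open. What happens at finite $n$? Could some other learner, on either side, change the comparison? Does the gain survive when one sample is used for both stages?

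Our main result answers the first two. Without any normalization of the concept map, and for every $n\ge d+2$,

$$
\frac{\text{minimax excess error with concepts}}{\text{minimax excess error without concepts}}
=\frac{\sigma_C^2+\frac kd\cdot\frac{n-d-1}{n-k-1}\,\sigma_Y^2}{\sigma_C^2+\sigma_Y^2}.\tag{2}
$$

The estimator of Koh et al. is minimax exactly when $n\ge 2d+1$, and a constrained version of it is minimax throughout (Theorem 1).

With a shared sample, we prove (2) for all $n$ above a threshold of about $d+\sqrt{d(d-k)}$, which is sharp for least squares. Below the threshold, we prove (2) up to a factor $1+O(\sqrt{k/d})$ for $k\le d/2$ (Theorem 2). Finally, we treat learners that know the concepts to be orthonormal, including the case $n<d$ (Theorem 3).

## 2. Related work

**Theory of concept bottlenecks.** The model, the split-sample scheme and the risk calculation for unconstrained least squares on split samples are due to Koh et al. (2020). Hayashi and Sawada (2023, 2024) analyze the asymptotic Bayesian generalization error of linear bottleneck, multitask and partial bottleneck networks. We study finite-sample minimax error for the label.

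**Mediators and privileged information.** The use of intermediate variables to sharpen a regression goes back to Cox (1960). Gupta et al. (2021) give finite-sample variances and variance bounds for a scalar treatment and mediator. Guo and Perković (2022) prove that recursive least squares is asymptotically efficient among estimators based on the sample covariance.

The closest finite-sample comparison is that of Karlsson et al. (2022). They show by Rao–Blackwellization that composed least squares on a shared sample is never worse than direct least squares. Jung and Johansson (2022) extend this line of work to nonlinear models. These results do not identify the minimax error at finite $n$, and Theorem 1 shows that composed least squares need not attain it.

**Minimax regression.** Without concepts, least squares is exactly minimax; see Mourtada (2022) for general designs. Dicker (2016) determines the asymptotic minimax risk over a sphere. Theorem 3 uses his limit formula and the invariance argument found there.

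**Proof techniques.** Our lower bound is a limit-of-experiments argument in the style of Hájek and Le Cam (van der Vaart, 1998), except that the signal grows while $n$ stays fixed. The upper bounds use three known devices: decomposing a polyhedral projection by faces (e.g., Meyer and Woodroofe, 2000), changing variables to an estimator and its subgradient (e.g., Zhou, 2014), and Gaussian integration by parts (Stein, 1981).

## 3. Setup

Let $1\le k\le d$ and

$$
x\sim\mathcal N(0,\Sigma),\qquad c=B^\top x+\xi,\qquad y=b^\top c+\epsilon .
$$

Here $x$, $\xi\sim\mathcal N(0,\Omega)$ and $\epsilon\sim\mathcal N(0,\sigma_Y^2)$ are independent, $\Sigma$ and $\Omega$ are positive definite, and $\sigma_Y>0$. The concept map $B\in\mathbb R^{d\times k}$ is arbitrary. The label weights $b$ lie in a given compact convex set $K\subset\mathbb R^k$ with nonempty interior, such as an $\ell_2$ or $\ell_1$ ball. Define

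$$
\sigma_C^2=\max_{b\in K}b^\top\Omega b .
$$

For the Euclidean unit ball and $\Omega=\sigma_C^2I_k$, this agrees with the notation in (1).

The optimal predictor is $v^\top x$ with $v=Bb$. The *excess error* of a learned predictor $\hat f$ is $\mathbb E(\hat f(x)-v^\top x)^2$, averaged over the training data and a fresh $x$. Projecting $\hat f$ onto the linear functions in $L^2$ cannot increase this error, so we write predictors as $\hat v^\top x$.

Data matrices have one observation per row. We consider three kinds of training data:

1. *Standard data* consist of $n$ pairs, stored as $(X,Y)$.
2. *Split samples* consist of $n_1$ pairs $(X,C)$ and $n_2$ independent pairs $(C',Y')$. This is the scheme of Koh et al.
3. A *shared sample* consists of $n$ triples $(X,C,Y)$. In this case we set $(C',Y')=(C,Y)$ and $n_1=n_2=n$.

The corresponding minimax excess errors over $(B,b)\in\mathbb R^{d\times k}\times K$ are $\mathcal R_{\rm std}$, $\mathcal R_{\rm split}$ and $\mathcal R_{\rm shared}$. The infimum is over all learners. They may be randomized, and they may know $\Sigma,\Omega,\sigma_Y$ and $K$.

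Write $A^+$ for the pseudoinverse, and let

$$
\hat B=X^+C,\qquad \hat b=(C')^+Y',\qquad \tilde b=\arg\min_{u\in K}\|Y'-C'u\|^2 .
$$

The *plain* independent bottleneck outputs $\hat B\hat b$, and the *constrained* independent bottleneck outputs $\hat B\tilde b$. Neither uses $\Sigma$, $\Omega$ or $\sigma_Y$.

Except in Section 6 and Appendix C, we assume $n_1\ge d+2$ and $n_2\ge k+2$, and we put

$$
\gamma=\frac{d}{n_1-d-1},\qquad \kappa=\frac{k}{n_2-k-1},\qquad V=\gamma\sigma_C^2+\kappa\sigma_Y^2 .
$$

## 4. Minimax excess error with split samples

**Theorem 1 (Exact value of concept annotations).**

(a) *We have*
$$
\mathcal R_{\rm split}=V=\frac{d\,\sigma_C^2}{n_1-d-1}+\frac{k\,\sigma_Y^2}{n_2-k-1},
$$
*and the constrained bottleneck is minimax.*

(b) *The worst-case excess error of the plain bottleneck is $\gamma\sigma_C^2+\max\{1,\gamma\}\kappa\sigma_Y^2$. It is therefore minimax if and only if $n_1\ge2d+1$.*

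(c) *If $n_1=n_2=n$, then $\mathcal R_{\rm split}/\mathcal R_{\rm std}$ equals the right side of (2).*

The proof is in Appendix A. The best learner pays for concept noise at the rate of a $d$-dimensional regression and for label noise at the rate of a $k$-dimensional regression, with no interaction term. Joint training, side channels and nonlinear predictors cannot lower this worst-case cost. The sample-size assumptions are necessary, since the proof shows that the minimax error is infinite without them.

In the model of Koh et al., direct least squares has error $\gamma(\sigma_C^2+\sigma_Y^2)$ at every parameter, so their proposition follows from (b). Part (c) shows that (1) is the limit of the minimax ratio, and that the finite-sample ratio is strictly smaller whenever $k<d$. For $d=1000$, $k=10$ and $n=1100$, the coefficient of $\sigma_Y^2$ in the numerator falls from $1/100$ to $1/1100$.

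## 5. Sharing one sample between the stages

In practice both stages are trained on the same examples. The concept noise then enters both the error of the first regression and the design of the second.

**Theorem 2 (Excess errors with a shared sample).** *Let $n\ge d+2$.*

(a) *We have $\mathcal R_{\rm shared}\ge V$.*

(b) *The worst-case excess error of the plain bottleneck equals $V$ if and only if*
$$
(n-d)(n-d-1)\ge d(d-k).\tag{3}
$$
*Under (3), and in particular for all $n\ge2d$, it is minimax and (2) holds.*

(c) *If $k\le d/2$, the constrained bottleneck has worst-case excess error at most $(1+A\sqrt{k/d})\,V$, where $A$ is an absolute constant.*

(d) *The sequential bottleneck, whose second stage regresses $Y$ on $X\hat B$ by least squares, has worst-case excess error at least $\gamma\sigma_C^2+k\sigma_Y^2/(n-d-1)$. This exceeds $V$ whenever $k<d$.*

The proof is in Appendix B. Under (3), $n$ triples are worth exactly as much as two independent samples of $n$ pairs each.

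## 6. Orthonormal concepts and small samples

Koh et al. assume $B^\top B=I_k$, $\|b\|=1$, $\Omega=\sigma_C^2I_k$ and $\Sigma=\sigma_X^2I_d$. A learner that knows these restrictions can exploit them, so we also compare minimax errors on this smaller parameter set.

Rescale so that $\sigma_X=1$, take $n_1=n_2=n\ge1$ and $d\ge2$, and put $s_Y=\sigma_Y^2/(1+\sigma_C^2)$. Write $\mathcal R^\circ_{\rm con}$ for the minimax error with concepts and $\mathcal R^\circ_{\rm std}$ for the minimax error without them. Let $m_p(n,s)$ be the minimax squared error for estimating a unit coefficient vector in $\mathbb R^p$ from $n$ observations, with standard Gaussian design and Gaussian noise of variance $s$. Then $\mathcal R^\circ_{\rm std}=m_d(n,\sigma_C^2+\sigma_Y^2)$.

**Theorem 3 (Minimax errors with orthonormal concepts).** *The following hold for both split and shared samples.*

(a) *Give $B$ and $b$ independent uniform priors. For every $n$, the independent bottleneck $\mathbb E[B\mid X,C]\;\mathbb E[b\mid C',Y']$ is minimax, and*
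$$
m_{d-k+1}(n,\sigma_C^2)\le\mathcal R^\circ_{\rm con}\le m_d(n,\sigma_C^2)+m_k(n,s_Y).
$$

(b) *With all other quantities fixed,*
$$
\lim_{n\to\infty}\frac{\mathcal R^\circ_{\rm con}}{\mathcal R^\circ_{\rm std}}
=\frac{\left(d-\frac{k+1}2\right)\sigma_C^2+(k-1)s_Y}{(d-1)(\sigma_C^2+\sigma_Y^2)},
$$
*which is strictly smaller than (1).*

(c) *Fix the noise levels, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $k/d\to0$. Then*
$$
\mathcal R^\circ_{\rm con}\to\mu(\alpha,\sigma_C^2),\qquad
\mathcal R^\circ_{\rm std}\to\mu(\alpha,\sigma_C^2+\sigma_Y^2),
$$
*where $\mu(\alpha,s)$ is the root in $(0,1)$ of $\alpha\mu=(1-\mu)(s+\mu)$. For fixed $\delta\in(0,1)$, the ratio of the sample sizes needed to reach error $\delta$ with and without concepts tends to*
$$
\frac{\sigma_C^2+\delta}{\sigma_C^2+\sigma_Y^2+\delta}.
$$

The proof is in Appendix C. Part (c) says that a small set of concepts removes the label noise entirely, even when $n<d$. It also limits the saving. With nearly noiseless concepts, (1) suggests an arbitrarily large gain, but at target error $\delta$ the required sample size falls by a factor of at most $1+\sigma_Y^2/\delta$.

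## 7. Discussion

In the well-specified linear Gaussian model, routing predictions through independently trained concepts costs nothing in minimax error in the settings of Theorems 1, 2(b) and 3(a). Three questions remain.

**Small shared samples.** We have not determined $\mathcal R_{\rm shared}$ exactly when (3) fails. Theorem 2 gives its leading term as $k/d\to0$, uniformly in $n$ and the noise levels. We do not know whether some learner attains $V$ throughout this range.

**Many orthonormal concepts.** Theorem 3(a) identifies an optimal learner when $k$, $d$ and $n$ are all proportional. We have not evaluated its limiting error in that regime.

**Other distributions.** The exact constants rely on Gaussianity and on the label depending on the input only through the concepts. It would be useful to know how they change when the concept set is incomplete.

## A. Excess errors with split samples

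In Appendices A and B we replace $x,c,b,K,B$ by $\Sigma^{-1/2}x$, $\Omega^{-1/2}c$, $\Omega^{1/2}b$, $\Omega^{1/2}K$ and $\Sigma^{1/2}B\Omega^{-1/2}$. This leaves the predictions of all our least squares procedures unchanged. We may therefore assume

$$
\Sigma=I_d,\qquad\Omega=I_k,\qquad\sigma_C=\max_{b\in K}\|b\|,
$$

so that the excess error is $\mathbb E\|\hat v-v\|^2$.

Write $C=XB+\Xi$, let $\varepsilon$ be the vector of label noises, and let $\Gamma=B^\top B+I_k$ be the covariance of $c$. For matrices, $\|\cdot\|$ is the operator norm. We use the inverse Wishart mean throughout: if $G$ is an $n\times p$ standard Gaussian matrix and $n\ge p+2$, then $\mathbb E(G^\top G)^{-1}=I_p/(n-p-1)$.

Theorem 1 rests on two lemmas. The first controls the constrained second stage. That stage is a projection in the sample norm, while its error is measured in the population norm, so nonexpansiveness of projections is not enough.

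**Lemma 1 (Risk of the constrained second stage).** *For either sampling scheme and every $b\in K$,*
$$
\mathbb E\,(\tilde b-b)^\top\Gamma(\tilde b-b)\le\kappa\sigma_Y^2 .
$$

*Proof.* After an affine change of coefficients and a rescaling of the labels, we may assume that the design $G$ is standard Gaussian, that $b=0\in K$, and that $\sigma_Y=1$. Put $S=G^\top G$ and $z=G^\top\varepsilon$. Then $z\mid S\sim\mathcal N(0,S)$, $\hat b=S^{-1}z$ and $\mathbb E\|\hat b\|^2=\kappa$. We must show $\mathbb E\|\tilde b\|^2\le\kappa$.

*Affine constraints.* Fix an affine subspace $L$ with direction space $T$; it need not contain $0$. Let $h$ be the least squares solution on $L$, and let $\nu=z-Sh\in T^\perp$. Then $\hat b-h=S^{-1}\nu$.

Given $S$, the map $(h,\nu)\mapsto Sh+\nu$ is an affine bijection from $L\times T^\perp$ to $\mathbb R^k$. Its Jacobian is $\det S_T$, where $S_T$ is the compression of $S$ to $T$ and an empty determinant equals $1$. The conditional law of $S$ given $(h,\nu)$ is therefore the Wishart law reweighted by

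$$
\det S_T\,(\det S)^{-1/2}\exp\left(-\tfrac12h^\top Sh-\tfrac12\nu^\top S^{-1}\nu\right).\tag{4}
$$

Fix $(h,\nu)$ with $\nu\ne0$, and choose orthonormal coordinates in which $\nu=\|\nu\|e_1$. Split off the first coordinate, writing $h=(h_1,h_2)$, and put

$$
a=S_{22}^{-1}S_{21},\qquad s=S_{11}-a^\top S_{22}a .
$$

Under the Wishart law, $a\mid(s,S_{22})\sim\mathcal N(0,S_{22}^{-1})$. Since $T\subset e_1^\perp$, the matrix $S_T$ depends only on $S_{22}$. Moreover, $\det S=s\det S_{22}$, $\nu^\top S^{-1}\nu=\|\nu\|^2/s$, and

$$
h^\top Sh=sh_1^2+(h_2+h_1a)^\top S_{22}(h_2+h_1a).
$$

Thus $a$ enters (4) only through the last term. Completing the square gives $\mathbb E[a\mid h,\nu,s,S_{22}]=-h_1h_2/(1+h_1^2)$. As $S^{-1}\nu=(\|\nu\|/s)(1,-a)$, we obtain

$$
\mathbb E\big[h^\top(\hat b-h)\mid h,\nu,s,S_{22}\big]=\frac{h^\top\nu}{s}\cdot\frac{1+\|h\|^2}{1+h_1^2}.\tag{5}
$$

This is nonnegative whenever $h^\top\nu\ge0$. If $\nu=0$, then $\hat b-h=0$.

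*Polytopes.* Let $K\ni0$ be a polytope, and take $L$ to be the affine hull of a face $\mathcal F$, possibly $K$ itself. By the first-order optimality condition,

$$
\{\tilde b\in\operatorname{relint}\mathcal F\}=\{h\in\operatorname{relint}\mathcal F\ \text{ and }\ \nu^\top(u-h)\le0\text{ for all }u\in K\}.
$$

This event is determined by $(h,\nu)$. On it, $\tilde b=h$, and taking $u=0$ gives $h^\top\nu\ge0$. The variable $\tilde b^\top(\hat b-\tilde b)$ is integrable because $\tilde b$ is bounded. Applying (5) and summing over faces gives $\mathbb E\,\tilde b^\top(\hat b-\tilde b)\ge0$. Hence

$$
\kappa=\mathbb E\|\tilde b\|^2+2\,\mathbb E\,\tilde b^\top(\hat b-\tilde b)+\mathbb E\|\hat b-\tilde b\|^2\ge\mathbb E\|\tilde b\|^2 .
$$

*General $K$.* Choose increasing polytopes $K_j\subset K$ that contain $0$ and have dense union. By compactness and strict convexity, the minimizers on $K_j$ converge almost surely to $\tilde b$. Fatou's lemma completes the proof. ∎

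**Lemma 2 (Lower bound for all learners).** *Both $\mathcal R_{\rm split}$ and $\mathcal R_{\rm shared}$ are at least $V$.*

*Proof.* Fix an interior point $b_0$ of $K$, a matrix $B_0$ with $B_0^\top B_0=I_k$, and numbers $r,M>0$. Let $\Delta\in\mathbb R^{d\times k}$ and $\beta\in\mathbb R^k$ have independent $\mathcal N(0,r^2)$ entries. For $t>0$, use the prior

$$
B=tB_0+\Delta,\qquad b=b_0+\beta/t .
$$

Then $v=tB_0b_0+w+\Delta\beta/t$, where $w=\Delta b_0+B_0\beta$.

The loss $\ell(u)=\min\{\|u\|^2,M\}$ is bounded and Lipschitz, and $\mathbb P(b\notin K)\to0$ as $t\to\infty$. Setting $\hat w=\hat v-tB_0b_0$, the worst-case error of any learner is therefore at least

$$
\mathbb E\big[\ell(\hat v-v)\mathbf 1\{b\in K\}\big]\ge\mathbb E\,\ell(\hat w-w)-o(1),
$$

where the $o(1)$ term does not depend on the learner.

The data are in bijection with the following arrays. For split samples,

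$$
(X,\ C-tXB_0,\ C'/t,\ Y'-C'b_0)=(X,\ X\Delta+\Xi,\ G_t,\ G_t\beta+\varepsilon),
$$

where, given the parameters, the rows of $G_t$ are centered Gaussian with covariance $\Gamma/t^2\to I_k$. For a shared sample,

$$
(X,\ C-tXB_0,\ Y-Cb_0)=\big(X,\ X\Delta+\Xi,\ XB_0\beta+t^{-1}(X\Delta+\Xi)\beta+\varepsilon\big).
$$

In both cases, the joint density of $(\Delta,\beta)$ and the array converges pointwise. By Scheffé's lemma, the joint law converges in total variation. In the limit, the learner observes

$$
(X,\ X\Delta+\Xi,\ G,\ G\beta+\varepsilon),
$$

where $G$ is an $n_2\times k$ standard Gaussian matrix. It is independent of $X$ for split samples, and it equals $XB_0$ for a shared sample. Since $\ell$ is bounded, the Bayes risks converge as well.

In the limit experiment, $\Delta$ and $\beta$ are independent and Gaussian given the data. So $w$ is conditionally Gaussian with covariance

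$$
\Lambda_r=\|b_0\|^2(X^\top X+r^{-2}I)^{-1}+\sigma_Y^2B_0(G^\top G+\sigma_Y^2r^{-2}I)^{-1}B_0^\top .
$$

By Anderson's lemma, its conditional mean minimizes the expected loss $\ell$. The minimax error is thus at least $\mathbb E\,\ell(\Lambda_r^{1/2}g)$, with $g$ an independent standard Gaussian vector.

Let $M\to\infty$ and then $r\to\infty$. Monotone convergence gives the lower bound $\gamma\|b_0\|^2+\kappa\sigma_Y^2$. Interior points are dense in $K$, so we may let $\|b_0\|\to\sigma_C$. If $n_1\le d+1$ or $n_2\le k+1$, the same limit is infinite. ∎

*Proof of Theorem 1.* The matrix $\hat B-B=X^+\Xi$ has mean zero, and $\mathbb E\|X^+\Xi u\|^2=\gamma\|u\|^2$ for every fixed $u$. For any estimate $u$ computed from the second sample, independence gives

$$
\mathbb E\|\hat Bu-Bb\|^2=\gamma\,\mathbb E\|u\|^2+\mathbb E\|B(u-b)\|^2 .\tag{6}
$$

(a) Take $u=\tilde b$. We have $\|\tilde b\|\le\sigma_C$ and $B^\top B\preceq\Gamma$, so Lemma 1 bounds (6) by $V$. Lemma 2 gives the matching lower bound.

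(b) The estimate $\hat b$ has mean $b$ and covariance $\sigma_Y^2\Gamma^{-1}/(n_2-k-1)$. With $u=\hat b$, (6) becomes

$$
\gamma\|b\|^2+\kappa\sigma_Y^2\left(1+(\gamma-1)\frac{\operatorname{tr}\Gamma^{-1}}k\right).
$$

As $B$ varies, $\operatorname{tr}\Gamma^{-1}/k$ ranges over $(0,1]$. This gives the stated supremum, and $\gamma\le1$ is equivalent to $n_1\ge2d+1$. (For orthonormal concepts, the display is Lemma 1 of Koh et al. with a missing factor $k$ restored in its last term. That factor does not affect their limit.)

(c) Given $x$, the label is Gaussian with mean $v^\top x$ and variance $\|b\|^2+\sigma_Y^2$. Direct least squares therefore has error at most $\gamma\sigma^2$, where $\sigma^2=\sigma_C^2+\sigma_Y^2$.

Conversely, fix $b\in K$ with $\|b\|=\sigma_C$, and take $B=vb^\top/\sigma_C^2$ with $v\sim\mathcal N(0,r^2I)$. The Bayes risk is $\sigma^2\,\mathbb E\operatorname{tr}(X^\top X+\sigma^2r^{-2}I)^{-1}$, which tends to $\gamma\sigma^2$ as $r\to\infty$. Hence $\mathcal R_{\rm std}=\gamma\sigma^2$, and (2) follows from (a). ∎

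## B. Excess errors with a shared sample

By rotating the inputs, we may assume that $B$ consists of a $k\times k$ block $B_1$, possibly singular, above a block of zeros. Write $X=[Z,X_2]$, where $Z$ has $k$ columns. Then $C=ZB_1+\Xi$, and $X_2$ is independent of $(Z,\Xi,\varepsilon)$. Define

$$
W=Z^\top Z,\qquad P=ZW^{-1}Z^\top,\qquad F=ZW^{-2}Z^\top,\qquad Q=I-CC^+,
$$

and let $\theta=\frac{d-k}{(n-k)(n-d-1)}$. Then

$$
\mathbb E\operatorname{tr}F=\kappa,\qquad \theta(n-k)(1+\kappa)=\gamma-\kappa .\tag{7}
$$

The next lemma integrates out $X_2$. The one after it controls the dependence between $Z$ and $C$.

**Lemma 3 (Averaging over irrelevant inputs).** *If $u\in\mathbb R^n$ is a function of $(Z,\Xi,\varepsilon)$, then*
$$
\mathbb E\big[\|X^+u\|^2\mid Z,\Xi,\varepsilon\big]=u^\top Fu+\theta(1+\operatorname{tr}F)\,\|(I-P)u\|^2 .
$$

*Proof.* The case $k=d$ is immediate, so let $k<d$. All expectations in this proof are conditional on $(Z,\Xi,\varepsilon)$. The two blocks of $X^+u$ are

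$$
w_2=\big((I-P)X_2\big)^+u,\qquad w_1=Z^+u-Z^+X_2w_2 .
$$

The matrix $Z^+X_2$ has independent $\mathcal N(0,W^{-1})$ columns and is independent of $(I-P)X_2$. Hence $\mathbb E\|w_1\|^2=u^\top Fu+\operatorname{tr}F\cdot\mathbb E\|w_2\|^2$.

In an orthonormal basis of the range of $I-P$, the matrix $(I-P)X_2$ is standard Gaussian of size $(n-k)\times(d-k)$. Rotation invariance and the inverse Wishart mean give $\mathbb E\|w_2\|^2=\theta\|(I-P)u\|^2$. ∎

**Lemma 4 (Correlation inequality).** *If $n\ge k+3$, then for every $B_1$,*
$$
\mathbb E\big[(1+\operatorname{tr}F)\operatorname{tr}(PQ)\big]\le(n-1)\,\mathbb E\operatorname{tr}(FQ),
$$
*with equality when $B_1=0$.*

*Proof.* We integrate by parts in $Z$, holding $\Xi$ fixed, with the vector field $\Phi=FQZ$. Since $ZZ^\top F=P$, we have $\operatorname{tr}(Z^\top\Phi)=\operatorname{tr}(PQ)$.

*The divergence.* The derivatives of $F$ and $Q$ in a direction $D\in\mathbb R^{n\times k}$ are

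$$
\begin{aligned}
dF&=(I-P)DW^{-2}Z^\top+ZW^{-2}D^\top(I-P)-ZW^{-1}D^\top F-FDW^{-1}Z^\top,\\
dQ&=-QDB_1C^+-(C^+)^\top B_1^\top D^\top Q .
\end{aligned}
$$

As linear maps on $\mathbb R^{n\times k}$, $D\mapsto L_1DL_2$ has trace $\operatorname{tr}L_1\operatorname{tr}L_2$, and $D\mapsto L_1D^\top L_2$ has trace $\operatorname{tr}(L_1^\top L_2)$. The three parts of $d\Phi$ therefore contribute to the divergence as follows.

- The four terms of $(dF)QZ$ give $(n-k)\operatorname{tr}(FQ)$, $\ 0$, $\ -\operatorname{tr}(FQ)$ and $-\operatorname{tr}F\operatorname{tr}(PQ)$.
- The term $FQD$ gives $k\operatorname{tr}(FQ)$.
- The term $F(dQ)Z$ gives $-\operatorname{tr}(F\Psi)$, where $M=ZB_1$ and $\Psi=\operatorname{tr}(MC^+)\,Q+QMC^+$.

The Gaussian identity $\mathbb E\operatorname{tr}(Z^\top\Phi)=\mathbb E\operatorname{div}\Phi$ now reads

$$
(n-1)\,\mathbb E\operatorname{tr}(FQ)-\mathbb E\big[(1+\operatorname{tr}F)\operatorname{tr}(PQ)\big]=\mathbb E\operatorname{tr}(F\Psi).\tag{8}
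$$

To justify this identity, note that $\Phi$ is smooth unless $Z$ or $C$ loses rank. That set has codimension $n-k+1\ge4$ in $(Z,\Xi)$, so almost every coordinate line misses it. For fixed $B_1$, the partial derivatives of $\Phi$ are bounded by a constant times

$$
\|Z^+\|^2\big(1+\|Z\|\,\|Z^+\|+\|Z\|\,\|C^+\|\big).
$$

The squared Frobenius norms of $Z^+$ and $C^+$ are sums of scaled inverse $\chi^2_{n-k+1}$ variables. So $\|Z^+\|$ and $\|C^+\|$ have all moments of order below $4$. By Hölder's inequality, the derivatives and $\|Z\|\,\|\Phi\|$ are integrable.

If $B_1=0$, then $\Psi=0$, and (8) gives the equality case. In general $F\succeq0$, so it suffices to show that $\mathbb E[\Psi\mid Z]$ is positive semidefinite.

*The sign of the remainder.* Let $m_j$ and $c_j$ be the $j$th columns of $M$ and $C$. Let $\Pi_j$ project onto the orthogonal complement of the other columns of $C$, a space of dimension $p=n-k+1$. Put $g=\Pi_jc_j$ and $\eta=\Pi_jm_j$.

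The $j$th row of $C^+$ is $g^\top/\|g\|^2$, and $Q=\Pi_j-gg^\top/\|g\|^2$. Consequently $\Psi=\sum_j\Psi_j$, where

$$
\Psi_j=\frac{(\eta^\top g)\,Q+Q\eta g^\top}{\|g\|^2}.
$$

Condition on $Z$ and the other columns of $C$. The matrix $\Psi_j$ is supported on the range of $\Pi_j$. Choose orthonormal coordinates there with $\eta=\|\eta\|e_1$, so that $g\sim\mathcal N(\|\eta\|e_1,I_p)$.

The law of $g$ is invariant under sign changes and permutations of $g_2,\dots,g_p$. Hence the conditional mean of $\Psi_j$ is diagonal, and its last $p-1$ diagonal entries are equal. With $q=1-g_1^2/\|g\|^2\in[0,1]$, the first entry and the common value of the others are

$$
\|\eta\|\;\mathbb E\left[\frac{g_1}{\|g\|^2}\,2q\right]
\qquad\text{and}\qquad
\|\eta\|\;\mathbb E\left[\frac{g_1}{\|g\|^2}\left(1-\frac{2q}{p-1}\right)\right].
$$

Since $p\ge3$, each integrand is $g_1$ times a nonnegative function that is even in $g_1$. For $t>0$, the density of $g_1$ at $t$ is at least its density at $-t$. Both expectations are therefore nonnegative. Averaging over the other columns and summing over $j$ gives $\mathbb E[\Psi\mid Z]\succeq0$. ∎

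*Proof of Theorem 2.* Part (a) is Lemma 2.

(b) The error of the plain bottleneck is

$$
\hat B\hat b-v=X^+\Xi b+X^+(I-Q)\varepsilon .
$$

The two terms are uncorrelated, because $\varepsilon$ is centered and independent of $(X,\Xi)$. The excess error is therefore $\gamma\|b\|^2+\sigma_Y^2\tau(B)$, where $\sigma_Y^2\tau(B)=\mathbb E\|X^+(I-Q)\varepsilon\|^2$.

Both $P$ and $I-Q$ have rank $k$, so $\operatorname{tr}((I-P)(I-Q))=\operatorname{tr}(PQ)$. Lemma 3 then gives

$$
\tau(B)=\kappa-\mathbb E\operatorname{tr}(FQ)+\theta\,\mathbb E\big[(1+\operatorname{tr}F)\operatorname{tr}(PQ)\big].
$$

If $k=d$, then (3) holds, $\theta=0$ and $\tau(B)\le\kappa$. If $k<d$, then $n\ge k+3$, and Lemma 4 gives

$$
\tau(B)\le\kappa-\big(1-(n-1)\theta\big)\,\mathbb E\operatorname{tr}(FQ).
$$

Equality holds at $B=0$, where $\mathbb E\operatorname{tr}(FQ)=\kappa(n-k)/n>0$. Finally,

$$
1-(n-1)\theta=\frac{(n-d)(n-d-1)-d(d-k)}{(n-k)(n-d-1)} .
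$$

Under (3), the worst-case error is thus at most $V$, and it equals $V$ by (a). If (3) fails, the error exceeds $V$ at $B=0$ and $\|b\|=\sigma_C$.

(c) We have $\hat B\tilde b-v=X^+u$ with $u=ZB_1(\tilde b-b)+\Xi\tilde b$. Lemma 3 and $\|\tilde b\|\le\sigma_C$ bound the excess error by

$$
\mathbb E\big(\|B_1(\tilde b-b)\|+\sigma_C\|Z^+\Xi\|\big)^2+\theta\sigma_C^2\,\mathbb E\big[(1+\operatorname{tr}F)\|(I-P)\Xi\|^2\big].\tag{9}
$$

We use two standard facts about Gaussian matrices.

- A $p\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt q$, and this norm has variance at most $1$.
- For $k\ge2$, $n-k\ge4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give
$$
\mathbb P\left(\|Z^+\|\ge\frac{e\sqrt n}{n-k+1}\,t\right)\le t^{-(n-k+1)} .
$$

Since $n\ge2k+2$, integrating the tail gives $\mathbb E\|Z^+\|^2\le12e^2/n$. This also holds for $k=1$, where the expectation is $1/(n-2)$. Now $Z^+\Xi$ is $W^{-1/2}$ times an independent $k\times k$ standard Gaussian matrix, so

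$$
\mathbb E\|Z^+\Xi\|^2\le12e^2(4k+1)/n\le22^2\kappa .
$$

By Lemma 1 and Minkowski's inequality, the first term of (9) is at most $\kappa(\sigma_Y+22\sigma_C)^2$.

For the second term, $k/(n-k)\le2k/d\le1$ gives

$$
\mathbb E\big[\|(I-P)\Xi\|^2\mid Z\big]\le(\sqrt{n-k}+\sqrt k)^2+1\le(n-k)\big(1+6\sqrt{k/d}\big).
$$

By (7), that term is at most $(\gamma-\kappa)\sigma_C^2(1+6\sqrt{k/d})$.

Since $\kappa/\gamma\le k/d$, we have $\kappa\sigma_C^2\le(k/d)V$ and $2\kappa\sigma_C\sigma_Y\le\sqrt{k/d}\,V$. Adding the two bounds proves (c).

(d) Let $H$ project onto the range of $X\hat B$. The sequential bottleneck outputs $X^+HY$. Since $HC=X\hat B$, its error is $X^+\Xi b+X^+H\varepsilon$. At $B=0$, the range of $H$ is a uniformly random $k$-dimensional subspace of the range of $X$, so $\mathbb E[H\mid X]=(k/d)XX^+$. The excess error is then $\gamma\|b\|^2+(k/d)\gamma\sigma_Y^2$. Taking $\|b\|=\sigma_C$ proves the claim. ∎

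## C. Excess errors with orthonormal concepts

We return to the coordinates of Section 6, in which $\Sigma=I_d$ and $\Omega=\sigma_C^2I_k$.

*Proof of Theorem 3.* (a) The group $O(d)\times O(k)$ acts transitively on the parameters by $(B,b)\mapsto(O_1BO_2^\top,O_2b)$. It acts on observations by $(x,c,y)\mapsto(O_1x,O_2c,y)$. The uniform product prior is invariant, so the posterior mean of $v$ is equivariant and has constant risk. A Bayes rule with constant risk is minimax. The same argument shows that $m_p(n,s)$ is the Bayes risk under the uniform prior on the sphere.

For a shared sample, the likelihood is $p(X)\,p(C\mid X,B)\,p(Y\mid C,b)$. For split samples it is $p(X)\,p(C\mid X,B)\,p(C')\,p(Y'\mid C',b)$, because $c\sim\mathcal N(0,(1+\sigma_C^2)I_k)$ for every admissible $B$. In both cases, $B$ and $b$ are independent given the data. The posterior mean of $v$ is thus $\bar B\bar b$, where $\bar B=\mathbb E[B\mid X,C]$ and $\bar b=\mathbb E[b\mid C',Y']$.

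Write $v-\bar B\bar b=(B-\bar B)b+\bar B(b-\bar b)$. The first term has mean zero given the data and $b$. Also, $b$ is independent of $(B,X,C)$, with $\mathbb E\,bb^\top=I_k/k$. Hence

$$
\mathcal R^\circ_{\rm con}=\frac1k\,\mathbb E\|B-\bar B\|_F^2+\mathbb E\|\bar B(b-\bar b)\|^2 .
$$

Since $\|\bar B\|\le1$, the second term lies between $0$ and $\mathbb E\|b-\bar b\|^2=m_k(n,s_Y)$.

The first term is the average Bayes risk for a column of $B$. Using only the corresponding column of $C$ bounds it above by $m_d(n,\sigma_C^2)$. If instead the other columns of $B$ are revealed, the remaining column is uniform on the unit sphere of a known subspace of dimension $d-k+1$. The other columns of $C$ then carry no further information about it. This bounds the first term below by $m_{d-k+1}(n,\sigma_C^2)$.

(b) In a local chart of the parameter manifold, the model is a smooth Gaussian family. Under either sampling scheme, its Fisher information at a tangent vector $(\dot B,\dot b)$ is $n(\|\dot B\|_F^2/\sigma_C^2+\|\dot b\|^2/s_Y)$. The Gaussian tangent vector whose covariance is $n$ times the inverse information is

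$$
\dot B=\sigma_C\Big((I-BB^\top)N+\tfrac12B(B^\top N-N^\top B)\Big),\qquad \dot b=\sqrt{s_Y}\,(I-bb^\top)g,
$$

where $N\in\mathbb R^{d\times k}$ and $g\in\mathbb R^k$ are independent and standard Gaussian. These are the orthogonal projections of $\sigma_CN$ and $\sqrt{s_Y}\,g$ onto the tangent spaces. The off-diagonal entries of $\frac12(B^\top N-N^\top B)$ have variance $\frac12$, so

$$
J:=\mathbb E\|\dot Bb+B\dot b\|^2=\sigma_C^2\Big(d-k+\frac{k-1}2\Big)+(k-1)s_Y .
$$

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the rescaled minimax risk of a differentiable functional below by the risk of this efficient Gaussian limit. Thus $\liminf n\mathcal R^\circ_{\rm con}\ge J$.

For the upper bound, project $\hat B$ to the nearest matrix with orthonormal columns, project $\hat b$ to the unit sphere, and multiply the results. This estimator is equivariant, so its risk is constant. Under either sampling scheme, $\sqrt n(\hat B-B,\hat b-b)$ converges in law to $(\sigma_CN,\sqrt{s_Y}\,g)$. The two limits are independent because the label noise is independent of the inputs and concepts.

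Nearest-point projection is smooth near each manifold, and its derivative on the manifold is the tangent projection. By the delta method, $\sqrt n$ times the estimation error converges in law to $\dot Bb+B\dot b$. The norm of the error is at most $2\|\hat B-B\|_F+2\|\hat b-b\|$, whose fourth moment is $O(n^{-2})$. Uniform integrability now gives $n\mathcal R^\circ_{\rm con}\to J$.

The same argument for a single sphere gives $n\mathcal R^\circ_{\rm std}\to(d-1)(\sigma_C^2+\sigma_Y^2)$. The strict comparison with (1) follows from $d-\frac{k+1}2\le d-1$, $\ \frac{k-1}{d-1}\le\frac kd$ and $s_Y<\sigma_Y^2$.

(c) Dicker (2016, Corollary 3), rescaled to radius $1$ and noise variance $s$, shows that as $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$,

$$
m_p(n,s)\to\tfrac12\Big(1-\alpha-s+\sqrt{(1-\alpha-s)^2+4s}\Big)=\mu(\alpha,s).
$$

This applies with $p=d$ and with $p=d-k+1$. Least squares gives $m_k(n,s_Y)\le s_Yk/(n-k-1)\to0$. Both limits now follow from (a).

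Finally, minimax errors are nonincreasing in $n$, and $\mu(\alpha,s)$ is strictly decreasing in $\alpha$. The smallest sample size that reaches error $\delta$, divided by $d$, therefore tends to $(1-\delta)(s+\delta)/\delta$. Here $s=\sigma_C^2$ with concepts and $s=\sigma_C^2+\sigma_Y^2$ without them. Taking the ratio completes the proof. ∎
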